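\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Simple Proof of the Symmetry Gap Theorem\\ under Partial Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry gap framework of Vondr\'ak is the standard source of value oracle lower bounds for submodular maximization. Mualem and Feldman extended it to functions of monotonicity ratio at least $m$, for every $m \in [0,1]$, and based all their inapproximability results on this extension. Their proof reopens Vondr\'ak's smoothing construction and estimates the first derivatives of the error that it introduces.

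We show that no such estimate is needed. For $m<1$, any function that is uniformly close to an $m$-monotone function becomes $m$-monotone once a small constant is added to it. For $m=1$, it suffices to inspect a single point. This leads to a short, self-contained proof of the full theorem, including the parts previously imported from Vondr\'ak's work.
\end{abstract}

\section{Introduction}

Many hardness results for submodular maximization follow one pattern. One finds a small symmetric instance whose best symmetric fractional solution has only a $\gamma$ fraction of the optimal value. A theorem of Vondr\'ak~\cite{V13} then produces large instances on which beating the ratio $\gamma$ takes exponentially many value queries. This theorem has one version for monotone objectives and one for general non-negative objectives.

The monotonicity ratio, defined by Iyer~\cite{I15} and independently by Mualem and Feldman~\cite{MF22}, fills the range between these two cases. Formally, for $m \in [0,1]$, a non-negative set function $f$ on a ground set $\cN$ is \emph{$m$-monotone} if
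\[
  m \cdot f(S) \le f(T) \qquad \text{for all } S \subseteq T \subseteq \cN \enspace.
\]
The main technical result of~\cite{MF22} is that Vondr\'ak's theorem holds within the class of $m$-monotone functions for every $m$. The obstacle identified there is that Vondr\'ak controls his construction through derivatives, whereas $m$-monotonicity compares values at distant points. Mualem and Feldman overcome it by proving that the construction adds a monotone function to the multilinear extension of $f$.

Our starting point is that this obstacle can be bypassed. For $m<1$, adding a constant $c$ to a function creates a slack of $(1-m)c$ in every inequality above. This slack absorbs any small perturbation, regardless of its derivatives.

\subsection{Our Results}

We give a new proof of the following theorem, whose terms are defined in Section~\ref{sec:prelim}.

\begin{theorem}[Mualem and Feldman~\cite{MF22}] \label{thm:main}
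Let $m \in [0,1]$, and let $f$ be a non-negative $m$-monotone submodular function. Suppose that $\max\{f(S) \mid S \in \cF\}$ is strongly symmetric with respect to a group $\cG$ and has symmetry gap $\gamma$. Fix $\eps>0$. Every algorithm, possibly randomized, that achieves $(1+\eps)\gamma$-approximation for non-negative $m$-monotone submodular functions over the refinement $\cF_n$ makes $e^{\Omega(n)}$ value queries, in expectation, on some input.
\end{theorem}

The proof in~\cite[Appendix~A]{MF22} uses Vondr\'ak's specially designed cutoff function and the estimates accompanying it~\cite[Lemmata~3.5--3.7]{V13}. It retunes their parameters, bounds the first derivatives of the smoothing error in two regimes, and checks two smoothed functions separately. For submodularity and for the query bound it relies on the rest of Vondr\'ak's proof. Our proof uses no external result beyond elementary calculus and Hoeffding's inequality. It has three steps.
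\begin{itemize}
  \item Section~\ref{ssc:constant} handles every $m<1$ by adding a constant. For a reader willing to use Vondr\'ak's construction as a black box, this one-line calculation replaces the whole appendix of~\cite{MF22}.
  \item Section~\ref{ssc:flat} proves the smoothing lemma from scratch, with an arbitrary bump function. All the bounds needed come from a single polynomial identity, and the case $m=1$ is settled by looking at the all-ones vector.
  \item Section~\ref{ssc:hiding} gives the usual indistinguishability argument.
\end{itemize}

The hardness results of~\cite{MF22} for cardinality and matroid constraints depend on their appendix only through Theorem~\ref{thm:main}, so their derivations stay the same. In Section~\ref{sec:unconstrained} we recover their theorem on unconstrained maximization, for which even the smoothing can be replaced by an explicit formula.

\subsection{Additional Related Work}

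The plan of Sections~\ref{ssc:flat} and~\ref{ssc:hiding} is due to Vondr\'ak~\cite{V13}, who built on Feige et al.~\cite{FMV11}: interpolate between the multilinear extension and its symmetrization, use their first-order agreement at symmetric points, repair submodularity with a concave quadratic, and hide the optimum by random permutations. Recent variants of the smoothing step appear in~\cite[Lemma~6.2]{AL26}, \cite[Section~3]{CGLSZ27}, \cite[Appendix~K]{Pass26} and~\cite[Lemma~10.1]{Rounds27}. The last two appear to use a geometric sequence of scales, as we do, and we claim no novelty for this device. We know of no proof of Theorem~\ref{thm:main} for $0<m<1$ other than that of~\cite{MF22}.

Our planted solution is built as in Feldman and Kuhnle~\cite[Lemma~4.2]{FK26}, who study a different notion of refinement. Elmachtoub et al.~\cite{ENN26} give a combinatorial proof of a symmetry gap theorem for submodular allocation, which is a minimization problem.

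\section{Preliminaries and Basic Observations} \label{sec:prelim}

Let $d = |\cN|$. We write $\one_S$ for the characteristic vector of $S$, $e_u$ for $\one_{\{u\}}$, and $\partial_u$ for the derivative with respect to $x_u$. Vectors are compared coordinate-wise, $\|\cdot\|$ is the maximum norm, and \emph{the cube} is $[0,1]^\cN$. A set function $f$ is \emph{submodular} if $f(S+u)-f(S) \ge f(T+u)-f(T)$ whenever $S \subseteq T$ and $u \notin T$. Its \emph{multilinear extension} is $F(x) = \bE[f(R(x))]$, where $R(x)$ contains each $u$ independently with probability $x_u$. We view $F$ as a polynomial on all of $\bR^\cN$.

A non-negative function $\Phi$ on the cube is \emph{$m$-monotone} if $m\Phi(x) \le \Phi(y)$ whenever $x \le y$. A continuously differentiable $\Phi$ is \emph{DR-submodular} if $\nabla\Phi(x) \ge \nabla\Phi(y)$ whenever $x \le y$. For smooth $\Phi$, this means that $\partial_u\partial_v\Phi \le 0$ for all $u$ and $v$, including $u=v$.

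A group $\cG$ of permutations of $\cN$ acts linearly on vectors by $\sigma(e_u) = e_{\sigma(u)}$. The \emph{symmetrization} $\bar x = \bE_{\sigma \in \cG}[\sigma(x)]$ replaces each coordinate of $x$ by the average over its orbit. Thus, $x \mapsto \bar x$ is a linear map with non-negative coefficients that preserves the cube and the sum of the coordinates, and $\sigma(\bar x) = \overline{\sigma(x)} = \bar{\bar x} = \bar x$. We set $G(x) = F(\bar x)$. The next two definitions are from~\cite{V13}. In both, $P(\cF)$ is the convex hull of $\{\one_S \mid S \in \cF\}$.

\begin{definition}[Strong symmetry and symmetry gap]
The problem $\max\{f(S) \mid S \in \cF\}$ is strongly symmetric with respect to $\cG$ if $f(\sigma(S)) = f(S)$ for all $S \subseteq \cN$ and $\sigma \in \cG$, and membership of $S$ in $\cF$ depends only on $\overline{\one_S}$. Provided that $V = \max_{x \in P(\cF)} F(x)$ is positive, the symmetry gap of the problem is $\gamma = \max_{x \in P(\cF)} G(x)/V$.
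\end{definition}

\begin{definition}[Refinement]
For $S \subseteq \cN \times [n]$, let $x(S) = \frac1n \sum_{(u,i) \in S} e_u$. The refinement $\cF_n$ consists of the sets $S \subseteq \cN \times [n]$ for which $x(S) \in P(\cF)$.
\end{definition}

Strong symmetry implies that $\cF$ is closed under $\cG$. Note also that $\gamma>0$. Indeed, $\bar x_u \in \{0,1\}$ forces $x_u = \bar x_u$, so every possible outcome of $R(x)$ is a possible outcome of $R(\bar x)$, and hence $F(x)>0$ implies $G(x)>0$.

An \emph{$\alpha$-approximation algorithm} outputs a feasible set whose expected value is at least $\alpha$ times the optimum. It has full knowledge of the constraint, and it may query the objective on any set, feasible or not. We need two standard observations.

\begin{observation} \label{obs:FG}
If $f$ is non-negative, $m$-monotone and submodular, then $F$ and $G$ are non-negative, $m$-monotone and DR-submodular on the cube.
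\end{observation}
\begin{proof}
Clearly $F \ge 0$. For $x \le y$, drawing both random sets with the same uniform thresholds gives $R(x) \subseteq R(y)$, and so $mF(x) \le F(y)$. Next, $\partial_u^2 F = 0$, while for $u \ne v$ and $R = R(x) \setminus \{u,v\}$,
\[
  \partial_u\partial_v F(x) = \bE[f(R+u+v) - f(R+u) - f(R+v) + f(R)] \le 0 \enspace.
\]
All three properties pass to $G$ because $x \mapsto \bar x$ is linear with non-negative coefficients.
\end{proof}

\begin{observation} \label{obs:discrete}
Let $\Phi$ be non-negative, $m$-monotone and DR-submodular, and let $(w_a)_{a \in E}$ be non-negative vectors whose sum lies in the cube. Write $w(S) = \sum_{a \in S} w_a$. Then, $S \mapsto \Phi(w(S))$ is a non-negative $m$-monotone submodular function on $E$.
\end{observation}
\begin{proof}
The first two properties hold since $S \subseteq T$ implies $w(S) \le w(T)$. The marginal value of $a \notin S$ is $\int_0^1 w_a \cdot \nabla\Phi(w(S) + t w_a)\,dt$, which cannot increase when $S$ grows.
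\end{proof}

\section{Proof of Theorem~\ref{thm:main}} \label{sec:proof}

Fix $f$, $\cF$ and $\cG$ as in the theorem. Call a function $\Phi$ on the cube \emph{$\delta$-flat} if $\Phi(x) = \Phi(\bar x)$ whenever $\|x - \bar x\| \le \delta$. We first approximate $F$ by a flat function that keeps the properties listed in Observation~\ref{obs:FG}, and then turn this function into hard instances.

\subsection{Restoring the Monotonicity Ratio} \label{ssc:constant}

The following lemma allows us to ignore every value $m<1$ while constructing the approximation.

\begin{lemma} \label{lem:constant}
Let $m<1$, and let $\Psi$ be any function with $|\Psi - F| \le \eta$ on the cube. Then, $\Psi + c$ is non-negative and $m$-monotone for $c = 2\eta/(1-m)$.
\end{lemma}
\begin{proof}
Since $c \ge \eta$, we have $\Psi + c \ge F \ge 0$. For $x \le y$,
\[
  m(\Psi(x) + c) \le mF(x) + \eta + mc \le F(y) + \eta + mc \le \Psi(y) + 2\eta + mc = \Psi(y) + c \enspace,
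\]
where the second inequality is the $m$-monotonicity of $F$.
\end{proof}

\subsection{Flattening the Multilinear Extension} \label{ssc:flat}

Fix any smooth function $\chi\colon \bR^\cN \to [0,1]$ with $\chi(w)=1$ for $\|w\| \le 1$ and $\chi(w)=0$ for $\|w\| \ge 2$. For $r \in (0,1]$, define
\[
  F_r(x) = F(x) + \chi\Big(\frac{x - \bar x}{r}\Big) \cdot [G(x) - F(x)] \enspace.
\]
This function equals $G$ when $\|x - \bar x\| \le r$, and it equals $F$ when $\|x - \bar x\| \ge 2r$. Therefore, within the cube, its second partial derivatives can be positive only in the \emph{shell} $r \le \|x - \bar x\| \le 2r$. The next lemma says that this violation stays bounded as the shell shrinks.

\begin{lemma} \label{lem:scale}
There is a constant $C \ge 0$ such that, for all $r \in (0,1]$ and $u,v \in \cN$, we have $|F_r - F| \le Cr^2$ and $\partial_u\partial_v F_r \le C$ on the cube.
\end{lemma}
\begin{proof}
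Every $\sigma \in \cG$ preserves $F$ and fixes $\bar x$, so $F(\bar x + tw) = F(\bar x + t\sigma(w))$ for all $w \in \bR^\cN$ and $t \in \bR$. Differentiating at $t=0$ and averaging over $\sigma$ gives $\nabla F(\bar x) \cdot (w - \bar w) = 0$. Hence,
\[
  F(\bar x) - F(\bar x + r(w - \bar w)) = r^2 \cdot Q(x,w,r)
\]
for some polynomial $Q$, because the left side is a polynomial with no terms of degree $0$ or $1$ in $r$. Let $K(x,w,r) = \chi(w) Q(x,w,r)$. Substituting $w = (x - \bar x)/r$, for which $\bar w = 0$, we get
\begin{equation} \label{eq:scale}
  F_r(x) - F(x) = r^2 \cdot K\Big(x, \frac{x - \bar x}{r}, r\Big) \enspace.
\end{equation}

The function $K$ is smooth and vanishes for $\|w\| \ge 2$. By compactness, $K$ and its second partial derivatives are bounded in absolute value by some $B$ on $[0,1]^\cN \times \bR^\cN \times [0,1]$. Applying $\partial_u$ to~\eqref{eq:scale} differentiates $K$ along the fixed vector $(e_u, (e_u - \overline{e_u})/r, 0)$, whose $\ell_1$-norm is at most $3/r$. Thus, $|\partial_u\partial_v(F_r - F)| \le r^2 (3/r)^2 B = 9B$. Since $\partial_u\partial_v F \le 0$, we may take $C = 9B$.
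\end{proof}

Averaging over $k$ disjoint shells divides the violation by $k$. This gives a version of Vondr\'ak's smoothing lemma~\cite[Lemma~3.2]{V13}.

\begin{lemma} \label{lem:flat}
For every $\eta>0$, there are $\delta>0$ and a non-negative, $\delta$-flat, DR-submodular function $\Psi$ with $|\Psi - F| \le \eta$ on the cube. If $m=1$, then $\Psi$ is also monotone.
\end{lemma}
\begin{proof}
Let $J(x) = d \cdot s - s^2/2$, where $s = \sum_u x_u$. On the cube, $J$ is monotone, $0 \le J \le d^2$, and $\partial_u\partial_v J = -1$. For a positive integer $k$, let $\delta = 3^{-k}$ and
\[
  \Psi = \frac1k \bigg( \sum_{j=1}^k F_{3^{-j}} + C \cdot J \bigg) \enspace.
\]
Each $F_r(x)$ lies between $F(x)$ and $G(x)$, so $\Psi \ge 0$. By Lemma~\ref{lem:scale}, $|\Psi - F| \le C(1+d^2)/k$, which is at most $\eta$ for large $k$. The $k$ shells are disjoint, so at any point at most one of the derivatives $\partial_u\partial_v F_{3^{-j}}$ is positive. Hence, $\partial_u\partial_v \Psi \le (C - C)/k = 0$.

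When $\|x - \bar x\| \le \delta$, we have $\Psi(x) = G(x) + (C/k)J(x)$. This expression depends only on $\bar x$, and so $\Psi$ is $\delta$-flat. The same expression is valid in a neighborhood of $\one_\cN$, and it is monotone on the cube if $m=1$. In that case, DR-submodularity gives $\nabla\Psi(x) \ge \nabla\Psi(\one_\cN) \ge 0$ throughout the cube.
\end{proof}

\begin{corollary} \label{cor:Phi}
For every $\eta>0$, there are $\delta>0$ and a non-negative, $m$-monotone, $\delta$-flat, DR-submodular function $\Phi$ with $|\Phi - F| \le \eta$ on the cube.
\end{corollary}
\begin{proof}
For $m=1$ this is Lemma~\ref{lem:flat}. For $m<1$, take $\Psi$ from Lemma~\ref{lem:flat} with accuracy $(1-m)\eta/3$, and let $\Phi = \Psi + 2\eta/3$. This function is $m$-monotone by Lemma~\ref{lem:constant}, and the added constant affects neither flatness nor DR-submodularity.
\end{proof}

\subsection{Hiding the Optimal Solution} \label{ssc:hiding}

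It remains to show that a flat function conceals a random relabeling of the ground set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha = (1+\eps)\gamma$. Since $\alpha > \gamma$, we can fix $\eta>0$ such that
\begin{equation} \label{eq:eta}
  \alpha(V - 2\eta) \ge \gamma V + 2\eta \enspace.
\end{equation}
Take $\delta$ and $\Phi$ from Corollary~\ref{cor:Phi}, and let $M$ be the maximum of $\Phi$ on the cube. None of these depends on $n$. For $\pi = (\pi_1,\dots,\pi_n) \in \cG^n$ and $S \subseteq \cN \times [n]$, define
\[
  x^\pi(S) = \frac1n \sum_{(u,i) \in S} e_{\pi_i(u)} \enspace, \qquad
  f_\pi(S) = \Phi(x^\pi(S)) \enspace, \qquad
  g(S) = \Phi\big(\overline{x(S)}\big) \enspace.
\]
Both $f_\pi$ and $g$ are non-negative, $m$-monotone and submodular by Observation~\ref{obs:discrete}, applied to the vectors $e_{\pi_i(u)}/n$ and $\overline{e_u}/n$, respectively. We maximize all these functions over the same constraint $\cF_n$, which therefore reveals nothing about $\pi$.

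\emph{The optimal values differ.} Every $S \in \cF_n$ has $g(S) \le G(x(S)) + \eta \le \gamma V + \eta$. Now write a maximizer of $F$ over $P(\cF)$ as a convex combination of feasible sets, and round the coefficients to multiples of $1/n$ that sum to $1$. By continuity, for all large $n$ this gives sets $A_1,\dots,A_n \in \cF$ such that $z = \frac1n\sum_i \one_{A_i}$ obeys $F(z) \ge V - \eta$. The set $O = \{(u,i) \mid \pi_i(u) \in A_i\}$ belongs to $\cF_n$, because $x(O)$ is the average of the characteristic vectors of the sets $\pi_i^{-1}(A_i) \in \cF$. Its value is $f_\pi(O) = \Phi(z) \ge V - 2\eta$.

\emph{A fixed query rarely sees the difference.} Fix $S$, and draw $\pi$ uniformly from $\cG^n$. Both the expectation and the symmetrization of $x^\pi(S)$ equal $\overline{x(S)}$. Each coordinate of $x^\pi(S)$ is an average of $n$ independent $\{0,1\}$-valued variables, one for each $i$. By Hoeffding's inequality~\cite{H63}, such an average deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2 n}$. Since $\Phi$ is $\delta$-flat,
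\begin{equation} \label{eq:agree}
  \Pr[f_\pi(S) \ne g(S)] \le 2d \cdot e^{-2\delta^2 n} \enspace.
\end{equation}

\emph{Many queries are needed.} Consider an $\alpha$-approximation algorithm, and let $q$ be its expected number of queries on $g$, which we may assume is finite. Once its random bits are fixed, its queries and its output on $g$ form a list of sets that does not depend on $\pi$. If $f_\pi$ agrees with $g$ on this list, then the run on $f_\pi$ is identical, and its output has value at most $\gamma V + \eta$. By~\eqref{eq:agree} and a union bound, agreement fails with probability at most $2d(q+1)e^{-2\delta^2 n}$ over $\pi$ and the random bits. Averaging the approximation guarantee over $\pi$ yields
\[
  \alpha(V - 2\eta) \le \gamma V + \eta + 2dM(q+1) \cdot e^{-2\delta^2 n} \enspace.
\]
Together with~\eqref{eq:eta}, this gives $q + 1 \ge \frac{\eta}{2dM} \cdot e^{2\delta^2 n}$.
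\end{proof}

\section{Unconstrained Maximization} \label{sec:unconstrained}

For completeness, we derive the first application of Theorem~\ref{thm:main}, using the algorithm and the two-element instance of~\cite{MF22}.

\begin{theorem}[{\cite[Theorem~3.1]{MF22}}] \label{thm:unconstrained}
Unconstrained maximization of a non-negative $m$-monotone submodular function can be approximated within $\max\{m, (2+m)/4\}$ in polynomial time. For every constant $\eps>0$, the ratio $1/(2-m) + \eps$ cannot be obtained with polynomially many value queries.
\end{theorem}
\begin{proof}
Let $OPT$ be an optimal set. The analysis of Buchbinder et al.~\cite{BFNS15} bounds the expected value of randomized double greedy from below by $(2f(OPT) + f(\varnothing) + f(\cN))/4$. As $f(\cN) \ge m f(OPT)$, the better of its output and $\cN$ achieves the first ratio.

For the hardness, let $\cN = \{u,v\}$ and $\cF = 2^\cN$, and let $\cG$ consist of both permutations. Set $f(\varnothing)=0$, $f(\{u\}) = f(\{v\}) = 1$ and $f(\cN) = m$. This function is non-negative, $m$-monotone and submodular, and $F(x) = x_u + x_v - (2-m)x_u x_v$. Thus, $V=1$ and $\gamma = \max_{a \in [0,1]} \{2a - (2-m)a^2\} = 1/(2-m)$. Every set is feasible in $\cF_n$, so Theorem~\ref{thm:main} completes the proof.
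\end{proof}

\paragraph{Remark.} For this instance, one formula can replace Sections~\ref{ssc:constant} and~\ref{ssc:flat}. Let $\Phi(x) = F(T(x))$, where
\[
  T(x)_p = \operatorname{median}\{x_p - \delta,\ \bar x_p,\ x_p + \delta\} \qquad \text{for } p \in \{u,v\} \enspace.
\]
The map $T$ preserves the cube and its order, and $T(x) = \bar x$ when $\|x - \bar x\| \le \delta$. Hence, $\Phi$ is non-negative, $m$-monotone and $\delta$-flat. Writing $x = (a+b, a-b)$, we have $\Phi(x) = 2a - (2-m)(a^2 - \max\{|b| - \delta, 0\}^2)$. It follows that $|\Phi - F| \le 2\delta$ and that $\partial_u\Phi(x) = 1 - (2-m)T(x)_v$. This derivative is continuous and non-increasing in $x$, and so is $\partial_v\Phi$ by symmetry. Thus, Corollary~\ref{cor:Phi} holds with $\delta = \eta/2$. For $m=0$, this is the hard function of Feige et al.~\cite{FMV11}, up to scaling.

\section{Conclusion}

We have given a self-contained proof of the symmetry gap theorem for $m$-monotone functions that never estimates the first derivatives of the smoothing error. Lemma~\ref{lem:constant} uses nothing about the approximation except its accuracy. Consequently, any other hardness construction that approximates an $m$-monotone function uniformly, with arbitrarily small error, can be made to preserve a monotonicity ratio $m<1$ in the same way.

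\end{document}
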